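\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.54cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\od}{\mathrm d}
\newcommand{\bj}{\mathbf j}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the value of grid-sampling games}
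\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two players control an SDE. They observe only the state, and each executes mixed actions by sampling on a freely chosen time grid. We determine the lower and upper values of this zero-sum game. They solve Isaacs equations in which a player mixes only among actions that the opponent cannot tell apart instantly. For finite action sets and uniformly elliptic diffusions with Lipschitz coefficients, no structural assumption is needed. The Hamiltonian is then determined by a thinness condition, which is Wiener's criterion in the isotropic case, and the game has a value for all rewards if and only if the covariance is uncontrolled. When the classes of indistinguishable actions are uniform in the state, we also treat degenerate dynamics with jumps, and compact action sets with arbitrary measurable randomization.

\bigskip
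\noindent\textbf{Keywords.} Grid sampling; Isaacs equations; Mixed strategies; Reinforcement learning; Stochastic differential games.
\end{abstract}

\maketitle

\section{Introduction}

Continuous-time reinforcement learning, in the form proposed in \cite{WZZ20}, uses policies that assign a distribution of actions to each state. Bender and Thuan \cite{BT24a,BT24b} discuss the obstacles to executing such a policy by a new draw at every instant. They draw on a finite grid instead, as in \cite{STZ24}, and pass to the limit in the driving random measures. This leads to the \emph{grid-sampling limit SDE}, whose generator is the average of the controlled generators. Convergence rates are obtained in \cite{JOZ25}. In these works nobody tries to infer the sampled actions. But the classical reason for randomizing is to be unpredictable to an opponent, and grid sampling is now also used for games \cite{HJLX26}. An action that is held for a positive time leaves a trace in the state, and the opponent may read this trace before the next draw. We ask what grid sampling guarantees against him.

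The closest earlier results are the following. Without the Isaacs condition, the lower and upper values in pure strategies solve two different equations \cite{FS89}. Buckdahn, Li and Quincampoix \cite{BLQ14} tie the randomization of both players to one grid. As the mesh vanishes, they obtain the Isaacs equation with the fully mixed Hamiltonian. S\^irbu \cite{Si14} obtains the same equation by defining the dynamics through the averaged generator. He also points out that an opponent who is not tied to the grid may lead one back to the pure values. Intermediate Hamiltonians arise in \cite{HS18} from an exogenous random rule of priority.

We let each player choose a grid and show that the answer is in general neither the pure nor the mixed value. At every state $x$, the actions of the maximizer split into classes of \emph{indistinguishable} actions, which form a partition $\cC(x)$. Her guaranteed reward is governed by the equation
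\begin{equation}\label{eq:isaacs}
\partial_tW=H^-(x,W),\qquad W(0,\cdot)=g,
\end{equation}
where $t$ is the remaining time and
\begin{equation}\label{eq:H}
H^-(x,\varphi):=\max_{\Gamma\in\cC(x)}\ \max_{\pi\in\mathrm{Pr}(\Gamma)}\ \min_{j\in J}\int_\Gamma\big(\cL^{ij}\varphi(x)+f(x,i,j)\big)\,\pi(\od i).
\end{equation}
Here $J$ is the action set of the minimizer, $\cL^{ij}$ is the generator under the actions $(i,j)$, and $f,g$ are the rewards. Thus the averaged generator is available to her within one class, and mixing across classes gains nothing.

In Section~\ref{sec:game} we define the game. In Section~\ref{sec:classes} we prove a zero-one law for adaptive experiments: two actions are either asymptotically impossible to distinguish in a short time, or they can be distinguished in an arbitrarily short time with arbitrarily small error. We also give explicit criteria. In Section~\ref{sec:jumps} we prove \eqref{eq:isaacs} for possibly degenerate jump-diffusions whose classes are uniform in the state. Section~\ref{sec:elliptic} contains the main result. It covers all uniformly elliptic diffusions with bounded Lipschitz coefficients and finite action sets, for which $\cC(x)$ is merely Borel in $x$. In Section~\ref{sec:compact} we treat a class of games with compact action sets and show that no other measurable randomization improves on grid sampling there.

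The use of non-revealing mixtures goes back to repeated games \cite{AM95}. The reduction to products of one-period operators follows \cite{FS89,Ni88}. Verification with mollified sup-convolutions is an idea of \'Swi\k{e}ch \cite{Sw96}.

Throughout, $\mathrm{Pr}(\Gamma)$ is the set of probability measures on $\Gamma$, and $C$ is a constant that may change from line to line. We put $G(\pi,j):=\int G(i,j)\pi(\od i)$. For compact $\Gamma,J$ and continuous $G$, the minimax theorem gives
\[
\val_{\Gamma\times J}G:=\max_{\pi\in\mathrm{Pr}(\Gamma)}\min_{j\in J}G(\pi,j)=\min_{\rho\in\mathrm{Pr}(J)}\max_{i\in\Gamma}\int G(i,j)\rho(\od j).
\]

\section{The grid-sampling game}\label{sec:game}

Let $B$ be a $p$-dimensional Brownian motion and $\tilde N$ a compensated Poisson random measure with intensity $\nu(\od z)\od t$, where $\nu$ is a L\'evy measure on $\bR^q\setminus\{0\}$. Let $(\xi_k)$ and $(\zeta_k)$ be sequences of uniform variables on $[0,1]$. All these objects are independent. The players Max (she) and Min (he) choose actions $\alpha_t\in I$ and $\beta_t\in J$. The state follows
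\begin{equation}\label{eq:sde}
\od X_t=b(X_{t-},\alpha_t,\beta_t)\od t+a(X_{t-},\alpha_t,\beta_t)\od B_t+\int\gamma(X_{t-},\alpha_t,\beta_t,z)\tilde N(\od t,\od z)
\end{equation}
with $X_0=x\in\bR^m$. The following is a standing assumption.

\begin{assum}\label{ass:main}
The sets $I,J$ are finite, except in Section~\ref{sec:compact}, where they are compact metric spaces. The functions $b,a,f$ on $\bR^m\times I\times J$ and $g$ on $\bR^m$ are bounded, uniformly continuous, and Lipschitz in $x$ uniformly in the actions. The function $\gamma$ is Borel, and for some constant $K$,
\[
|\gamma(x,i,j,z)|\le K(|z|\wedge1),\qquad |\gamma(x,i,j,z)-\gamma(y,i,j,z)|\le K(|z|\wedge1)|x-y|.
\]
\end{assum}

We write $A:=aa^{\mathsf T}$ and, with all coefficients evaluated at $(x,i,j)$,
\[
\cL^{ij}\varphi(x):=b\cdot D\varphi(x)+\tfrac12\tr\big(AD^2\varphi(x)\big)+\int\big(\varphi(x+\gamma)-\varphi(x)-\gamma\cdot D\varphi(x)\big)\nu(\od z).
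\]
We call the dynamics \emph{elliptic} if $\gamma=0$ and $A\ge2\lambda\,\Id$ for some $\lambda>0$.

\begin{defi}\label{def:strategy}
A \emph{strategy} of Max on $[0,T]$ consists of a grid $\Pi=\{0=t_0<\dots<t_n=T\}$ and Borel maps $\mathbf h_k$, which produce the actions
\[
\alpha_t=\mathbf h_k(X_{\cdot\wedge t_{k-1}},\xi_1,\dots,\xi_k),\qquad t\in(t_{k-1},t_k].
\]
A strategy of Min is defined in the same way, with his own grid and the variables $\zeta_k$.
\end{defi}

For every pair of strategies, \eqref{eq:sde} has a unique strong solution, constructed cell by cell on the union of the two grids. Uniformly in the strategies and for bounded $h$,
\begin{equation}\label{eq:moment}
\bE\Big[\sup_{s\le t\le s+h}|X_t-X_s|^2\Big]\le Ch .
\end{equation}
We use two elementary facts without further mention. First, a uniform variable can be split into independent ones. Hence finitely many strategies can be mixed or concatenated, and a strategy can be viewed as one on any finer grid. Second, given the path up to time $s$ and the uniforms used so far, the remainder of a strategy is a strategy for the equation restarted at $X_s$.

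The reward and the two values are
\begin{gather*}
R(\alpha,\beta):=\bE\Big[\int_0^Tf(X_t,\alpha_t,\beta_t)\od t+g(X_T)\Big],\\
V^-(T,x):=\sup_\alpha\inf_\beta R(\alpha,\beta)\ \le\ V^+(T,x):=\inf_\beta\sup_\alpha R(\alpha,\beta).
\end{gather*}
We state the results for $V^-$. Those for $V^+$ follow by exchanging the players and replacing $(f,g)$ by $(-f,-g)$.

\section{Indistinguishable actions}\label{sec:classes}

An \emph{experiment of length $t$} is a strategy of Min on $[0,t]$ together with a decision $Y$ in a finite set, which he takes at time $t$ like one more action. We write $\bP^{x,i}$ and $\bE^{x,i}$ when the state starts at $x$ and Max plays the constant action $i$. Put
\[
d_t(x;i,i'):=\sup\big\{\bP^{x,i}(Y=1)-\bP^{x,i'}(Y=1)\big\},
\]
where the supremum is over all experiments of length $t$ with $Y\in\{0,1\}$. This is the largest total variation distance between the two laws of Min's observations. It is a pseudometric on $I$ and is nondecreasing in $t$.

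\begin{defi}
The actions $i,i'$ are \emph{indistinguishable at $x$}, written $i\sim_xi'$, if
\[
d(x;i,i'):=\lim_{t\downarrow0}d_t(x;i,i')=0 .
\]
The partition of $I$ into the equivalence classes of $\sim_x$ is denoted by $\cC(x)$.
\end{defi}

The distance $d_h$ bounds what Min can gain from watching the state. For $\Gamma\subset I$, $\pi\in\mathrm{Pr}(\Gamma)$, $G\colon I\times J\to\bR$ and any strategy $\beta$,
\begin{equation}\label{eq:hide}
\sum_{i}\pi_i\,\bE^{x,i}\Big[\int_0^hG(i,\beta_s)\od s\Big]\ge h\Big(\min_jG(\pi,j)-2\|G\|_\infty\max_{i,i'\in\Gamma}d_h(x;i,i')\Big).
\end{equation}
To see this, replace every $\bE^{x,i}$ by $\bE^{x,i_0}$ for a fixed $i_0\in\Gamma$.

We call a strategy or an experiment \emph{regular} if each action, and the decision, is drawn afresh from a distribution that depends on Min's previous actions and, continuously, on finitely many past values of $X$.

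\begin{lemm}\label{lem:regular}
Fix $x$ and $\varepsilon>0$. For every experiment there is a regular one such that, for each $i$, the two laws of $(X,\beta,Y)$ under $\bP^{x,i}$ differ by at most $\varepsilon$ in total variation.

For a regular experiment and bounded measurable $F$, the map $y\mapsto\bE^{y,i}F(X,\beta,Y)$ is continuous (upper semicontinuous) if $F$ is continuous (upper semicontinuous) in the path for the uniform norm.
\end{lemm}

\begin{proof}
Treat $Y$ as the last action. For a sequence $\bj=(j_k)$ of actions, let $X^{y,i,\bj}$ solve \eqref{eq:sde} with these deterministic actions. Integrating out the uniforms gives
\[
\bE^{y,i}F(X,\beta,Y)=\sum_{\bj}\bE\Big[F(X^{y,i,\bj},\bj)\prod_kq_k\big(j_k\mid j_1,\dots,j_{k-1},X^{y,i,\bj}\big)\Big].
\]
Here the $q_k$ are Borel probability vectors that depend on the path only up to the $k$-th decision time. Approximate them in $L^1$ of the finite measure $\sum_{i,\bj}\mathrm{Law}(X^{x,i,\bj})$ by continuous functions of finitely many past coordinates, and project onto the simplex. This proves the first claim. The second follows from the displayed formula and Fatou's lemma, since $y\mapsto X^{y,i,\bj}$ is continuous in probability for the uniform norm.
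\end{proof}

In particular, $d_t(\cdot;i,i')$ is lower semicontinuous, and $x\mapsto\cC(x)$ is Borel.

We also need a selection argument. Let $(\Psi_\theta)$ be a uniformly bounded family of upper semicontinuous functions on $\bR^m$. By Lindel\"of's theorem, its infimum is the infimum of a countable subfamily. So for every probability measure $\mu$ and $\varepsilon>0$ there is a finite set $\Theta$ with
\begin{equation}\label{eq:select}
\int\min_{\theta\in\Theta}\Psi_\theta\,\od\mu\le\int\inf_\theta\Psi_\theta\,\od\mu+\varepsilon .
\end{equation}
This lets Min choose an almost optimal continuation as a function of the state while keeping his grid finite.

\begin{lemm}\label{lem:wait}
Let $\beta$ be a strategy on $[0,t]$, and let $S$ be a stopping time for Min's observations with values in his grid. Then
\[
\bE^{x,i}\big[d_h(X_S;i,i')\big]\le2\,d_{t+h}(x;i,i').
\]
\end{lemm}

\begin{proof}
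By Lemma~\ref{lem:regular} and \eqref{eq:select}, we can assign to each $y$, in a Borel way, one of finitely many binary experiments of length $h$ such that $e_k(y):=\bP^{y,k}(Y=1)$ satisfies
\[
\bE^{x,i}\big[d_h(X_S;i,i')\big]\le\bE^{x,i}\big[e_i(X_S)-e_{i'}(X_S)\big]+\varepsilon .
\]
Min may follow $\beta$ until $S$ and then run the experiment assigned to $X_S$. Hence
\[
\bE^{x,i}e_i(X_S)-\bE^{x,i'}e_{i'}(X_S)\le d_{t+h}(x;i,i').
\]
Also $\bE^{x,i'}e_{i'}(X_S)-\bE^{x,i}e_{i'}(X_S)\le d_t(x;i,i')$. Add the last two inequalities.
\end{proof}

The zero-one law does not follow directly from Blumenthal's law, because the experiment in the definition of $d_t$ changes with $t$. We run many experiments on widely separated time scales, the shortest first.

\begin{theo}\label{thm:01}
We have $d(x;i,i')\in\{0,1\}$ for all $x,i,i'$. Moreover, for all $x$ and $t,\varepsilon>0$ there are a neighbourhood $O$ of $x$ and an experiment of length $t$ with decision $Y\in I$ such that
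\[
\bP^{y,i}(Y\sim_xi)\ge1-\varepsilon\qquad\text{for all }y\in O,\ i\in I .
\]
\end{theo}

\begin{proof}
The first claim follows from the second. We may assume that there is more than one class. Let $\delta>0$ be the smallest nonzero value of $d(x;\cdot,\cdot)$. Let $i\not\sim_xi'$ and $s>0$. Since $d_s(x;i,i')\ge\delta$, Lemma~\ref{lem:regular} gives a binary experiment of length $s$, a number $\theta$ and a neighbourhood of $x$ on which
\begin{equation}\label{eq:gap}
\bP^{y,i}(Y=1)\ge\theta+\delta/4,\qquad\bP^{y,i'}(Y=1)\le\theta-\delta/4 .
\end{equation}

Fix an order within each pair of inequivalent actions, and make a list of length $n$ in which each such pair occurs $N$ times. For the $k$-th entry we choose an experiment as in \eqref{eq:gap}, with length $s_k$, threshold $\theta_k$ and neighbourhood $O_k$. We do this backwards in $k$. Put $s_n=t/2$. Once $O_k$ is known, use \eqref{eq:moment} to choose $s_{k-1}\le s_k/2$ such that, under any actions, the state started at $x$ leaves $O_k$ by time $2s_{k-1}$ with probability at most $\varepsilon/(4n)$.

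Run the experiments in the order $1,\dots,n$, and let $Y_k$ be their decisions. The total length is at most $t$. The $k$-th experiment starts before time $2s_{k-1}$. So, with probability at least $1-\varepsilon/4$, every experiment starts in its own neighbourhood.

For a listed pair $(i,i')$, say that $i$ wins if $\sum(Y_k-\theta_k)>0$, the sum being over the $N$ entries of this pair. Otherwise $i'$ wins. The martingale $\sum(Y_k-\bE[Y_k\mid\text{past}])$ has variance at most $N/4$. By \eqref{eq:gap} and Chebyshev's inequality, the true action wins all its contests with probability at least
\[
1-\frac\varepsilon4-\frac{4|I|}{N\delta^2}.
\]
Let $Y$ be an action that wins all its contests, if there is one. Two such actions cannot form a listed pair, so they are equivalent. For large $N$ we get $\bP^{x,i}(Y\sim_xi)\ge1-\varepsilon/2$ for all $i$. Lemma~\ref{lem:regular} then gives a regular experiment that works on a neighbourhood of $x$.
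\end{proof}

\begin{prop}\label{prop:criteria}
Let $i,i'\in I$.
\begin{enumerate}
\item If $A(x,i,j)\ne A(x,i',j)$ for some $j$, then $i\not\sim_xi'$.
\item Suppose that $a$ and $\gamma$ are the same for $i$ and $i'$, and that $b(\cdot,i,\cdot)-b(\cdot,i',\cdot)=a(\cdot,i,\cdot)\theta$ with a bounded Borel function $\theta$. Then $d_t(x;i,i')\le C\sqrt t$.
\item Suppose that $b,a,\gamma$ do not depend on $x$. Let $\mu^{ij}$ be the image of $\nu$ under $\gamma(i,j,\cdot)$, restricted to $\bR^m\setminus\{0\}$. Then $i\sim_xi'$ if and only if, for every $j$,
\begin{gather*}
A(i,j)=A(i',j),\qquad\int\big(\sqrt{\od\mu^{ij}}-\sqrt{\od\mu^{i'j}}\big)^2<\infty,\\
b(i,j)-b(i',j)-\int y\,(\mu^{ij}-\mu^{i'j})(\od y)\in\operatorname{range}A(i,j).
\end{gather*}
\item Suppose that the dynamics are elliptic. Let $\tau$ be the first exit time from the closed set
\[
Z_{ii'}:=\{y:\ A(y,i,j)=A(y,i',j)\text{ for all }j\}.
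\]
Then $i\sim_xi'$ if and only if $\sup_\beta\bP^{x,i}(\tau\le t)\to0$ as $t\downarrow0$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Under constant actions, $(X_t-x)/\sqrt t$ converges in law to a centered Gaussian vector with covariance $A(x,i,j)$. Indeed, the drift and the jump part are $o(\sqrt t)$ in probability. Hence $d(x;i,i')>0$.

(2) By Girsanov's theorem, the relative entropy of the two laws of Min's observations is at most $Ct$. Apply Pinsker's inequality.

(3) For fixed $j$, the three conditions say exactly that the laws of the two L\'evy processes on a finite interval are not singular; see \cite{Ne72} and \cite[Section IV.4]{JS03}. If they fail for some $j$, then $d_t=1$. Suppose they hold for all $j$. By independence of increments, the Hellinger affinity on $[0,s]$ is $e^{-c_js}$ with $c_j<\infty$. Condition on Min's uniforms and integrate out his cells one at a time, starting from the last. This shows that the affinity of any experiment of length $t$ is at least $e^{-ct}$, where $c=\max_jc_j$. Therefore $d_t\le\sqrt{2ct}$.

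(4) The law of Min's observations depends only on $b$ and $A$, by uniqueness for the martingale problem on each cell. So we may replace $a$ by the Lipschitz function $\sqrt A$. Drive the equations with coefficients $(b(\cdot,i,\cdot),\sqrt{A(\cdot,i,\cdot)})$ and $(b(\cdot,i,\cdot),\sqrt{A(\cdot,i',\cdot)})$ by the same noise. Their solutions agree up to $\tau$. Changing the drift as in (2) gives
\[
d_t(x;i,i')\le\sup_\beta\bP^{x,i}(\tau\le t)+C\sqrt t .
\]
Conversely, on $\{\tau\le t\}$ the path lies outside $Z_{ii'}$ during some open subinterval of $[0,2t]$. Refine Min's grid on $[0,2t]$. Let $S$ be the first grid time with $X_S\notin Z_{ii'}$, or $2t$ if there is none. By (1) and Theorem~\ref{thm:01}, $d_t(\cdot;i,i')=1$ outside $Z_{ii'}$. As the mesh vanishes, Lemma~\ref{lem:wait} gives $\bP^{x,i}(\tau\le t)\le2d_{3t}(x;i,i')$.
\end{proof}

\begin{rema}\label{rem:wiener}
Suppose in (4) that $A$ is a scalar function times the identity. After removal of the drift, $X$ is a Brownian motion run with a bi-Lipschitz clock. Hence $i\sim_xi'$ if and only if the complement of $Z_{ii'}$ is thin at $x$, which is decided by Wiener's criterion \cite{PS78}.

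Every closed set occurs as $Z_{ii'}$ for smooth coefficients. For $m=1$ and a Cantor set of positive measure, the two actions are distinguishable everywhere, although their volatilities agree on that set. For $m\ge2$, remove from a closed ball a dense sequence of open balls with rapidly decreasing radii. The two actions are then indistinguishable on a set of positive measure, although their volatilities differ on a dense open set. So $\sim_x$ is given neither by pointwise nor by local equality of the volatilities, even up to null sets.
\end{rema}

\section{The value in the presence of jumps}\label{sec:jumps}

No ellipticity is required in this section.

\begin{assum}\label{ass:uniform}
The partition $\cC(x)$ does not depend on $x$. For equivalent $i,i'$, we have $d_h(\cdot;i,i')\to0$ locally uniformly as $h\downarrow0$.
\end{assum}

This holds whenever $b,a,\gamma$ do not depend on $x$, and the classes are then given by Proposition~\ref{prop:criteria}(3). It also holds if each pair of actions either satisfies (2) of that proposition or satisfies (1) at every $x$.

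Let $v^\Pi(x)$ denote $\sup_\alpha\inf_\beta R(\alpha,\beta)$ when Max is restricted to the grid $\Pi$ and Min is unrestricted.

\begin{theo}\label{thm:jumps}
Under Assumption~\ref{ass:uniform}, $V^-$ is the unique continuous viscosity solution of \eqref{eq:isaacs} that is bounded on finite time intervals. Moreover, $v^\Pi(x)\to V^-(T,x)$ as the mesh of $\Pi$ tends to zero.
\end{theo}

The next two lemmas do not use Assumption~\ref{ass:uniform}. For bounded upper semicontinuous $\psi$, define
\[
r_i(x,\beta):=\bE^{x,i}\Big[\int_0^hf(X_s,i,\beta_s)\od s+\psi(X_h)\Big],\qquad S_h\psi(x):=\inf_\beta\max_ir_i(x,\beta).
\]
Since strategies can be mixed, the set of vectors $(r_i(x,\beta))_{i\in I}$ is convex. The minimax theorem, applied to its closure, gives
\begin{equation}\label{eq:minimax}
S_h\psi(x)=\max_{\pi\in\mathrm{Pr}(I)}\inf_\beta\sum_i\pi_ir_i(x,\beta).
\end{equation}
By Lemma~\ref{lem:regular}, both infima may be restricted to regular strategies, so they are upper semicontinuous in $x$. In particular, the operators $S_h$ can be iterated.

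\begin{lemm}\label{lem:dp}
For $\Pi=\{t_0,\dots,t_n\}$ we have $v^\Pi=S_{t_1-t_0}\cdots S_{t_n-t_{n-1}}g$.
\end{lemm}

\begin{proof}
Put $\psi_n=g$ and $\psi_{k-1}=S_{t_k-t_{k-1}}\psi_k$. Then $R(\alpha,\beta)-\psi_0(x)=\sum_kD_k$, where
\[
D_k:=\bE\Big[\int_{t_{k-1}}^{t_k}f(X_s,\alpha_s,\beta_s)\od s+\psi_k(X_{t_k})-\psi_{k-1}(X_{t_{k-1}})\Big].
\]
Let Max draw her $k$-th action from a distribution that is $\varepsilon$-optimal in \eqref{eq:minimax} for $\psi_k$ at $X_{t_{k-1}}$. The choice can be made from a finite net of $\mathrm{Pr}(I)$, so it can be taken Borel. Conditioning on the past gives $D_k\ge-\varepsilon$ for every $\beta$.

Conversely, fix $\alpha$ and construct $\beta$ cell by cell. When we reach the $k$-th cell, the law of $X_{t_{k-1}}$ is already determined. Apply \eqref{eq:select} to this law and the functions $\max_ir_i(\cdot,\beta')$ with $\beta'$ regular. Since her action is constant on the cell, the resulting continuation gives $D_k\le\varepsilon$.
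\end{proof}

\begin{lemm}\label{lem:generator}
Let $\varphi\in C_b^3(\bR^m)$, $h\le1$, and $\omega_h(x):=\max_{i\sim_xi'}d_h(x;i,i')$. Then
\[
-C\big(\sqrt h+\omega_h(x)\big)\le\frac{S_h\varphi(x)-\varphi(x)}h-H^-(x,\varphi)\le C\sqrt h ,
\]
where $C$ depends on $\varphi$ only through its $C^3_b$ norm.
\end{lemm}

\begin{proof}
The function $G(y,i,j)=\cL^{ij}\varphi(y)+f(y,i,j)$ is bounded and Lipschitz in $y$. With $\psi=\varphi$, It\^o's formula and \eqref{eq:moment} give
\[
r_i(x,\beta)-\varphi(x)=\bE^{x,i}\Big[\int_0^hG(x,i,\beta_s)\od s\Big]+O(h^{3/2}).
\]
The lower bound follows from \eqref{eq:minimax} and \eqref{eq:hide}, applied to a maximizing pair $(\Gamma,\pi)$ in \eqref{eq:H}.

For the upper bound, Min uses Theorem~\ref{thm:01} to find the class $\Gamma\in\cC(x)$ of her action in time $\varepsilon h$, with error probability at most $\varepsilon$. He then draws an action from an optimal mixed strategy for $G(x,\cdot,\cdot)$ on $\Gamma\times J$ and holds it. For every $i$, the last expectation is then at most $h(H^-(x,\varphi)+C\varepsilon)$. Let $\varepsilon\downarrow0$.
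\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jumps}]
The Hamiltonian \eqref{eq:H} is now a max-min over index sets that do not depend on $x$. The operator $\sum_i\pi_i\cL^{ij}$ is the generator of the grid-sampling limit SDE for an execution of $\pi$; see \cite[Theorem 4.2]{BT24b}. It is thus a L\'evy--It\^o operator with the fixed measure $\nu(\od z)\od u$, and its coefficients satisfy the bounds and Lipschitz conditions of Assumption~\ref{ass:main} uniformly in $(\pi,j)$. For such Isaacs equations the comparison principle holds \cite{JK06,BI08}: a bounded upper semicontinuous subsolution lies below a bounded lower semicontinuous supersolution if it does so at time zero. The indices enter its proof only through the inequality $\max\min F-\max\min F'\le\sup(F-F')$.

Take grids $\Pi_n$ of $[0,T]$ with vanishing mesh, and prolong them to grids of $[-1,T]$ with vanishing mesh. Put $w_n(T-t_k,\cdot):=\psi_k$, in the notation of Lemma~\ref{lem:dp}. These functions are uniformly bounded, and $|w_n(s,\cdot)-g|\le C\sqrt s$ by that lemma and \eqref{eq:moment}.

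The operators $S_h$ are monotone and commute with the addition of constants. By Lemma~\ref{lem:generator} and Assumption~\ref{ass:uniform}, $(S_h\varphi-\varphi)/h\to H^-(\cdot,\varphi)$ locally uniformly in $x$, and uniformly for $\varphi$ in bounded subsets of $C_b^3$. By the argument of Barles and Souganidis \cite{BS91}, the upper and lower half-relaxed limits of $w_n$ are a subsolution and a supersolution of \eqref{eq:isaacs} on $(0,T+1)$. Here test functions may be modified far from the contact point, because the jumps are bounded by $K$.

Both limits equal $g$ at time zero. By comparison they coincide with the unique solution $W$. Hence $v^{\Pi_n}(x)\to W(T,x)$. Finally, $v^\Pi$ increases under refinement and $V^-(T,x)=\sup_\Pi v^\Pi(x)$, so $V^-=W$.
\end{proof}

\begin{rema}
(1) Consider hide and seek, with $I=J=\{1,\dots,n\}$, $f=-\one_{\{i=j\}}$, $g=0$, and coefficients that do not depend on $x$. Then $V^-=-T/k$, where $k$ is the size of the largest class. The pure lower value is $-T$ and the fully mixed value is $-T/n$.

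(2) Let $I=J=\{-1,1\}$, $\od X_t=\alpha_t\od t+\od B_t$, $f=-ij$ and $g=0$. Then $V^-=0$. By symmetry and concavity, the uniform distribution is optimal in \eqref{eq:minimax}. So for the uniform grid of mesh $h$, with $\Phi$ the standard normal distribution function,
\[
v^\Pi=-\frac Th\int_0^h\big(2\Phi(\sqrt s)-1\big)\od s\sim-\frac{2T}3\sqrt{\frac{2h}\pi}.
\]
Thus an opponent can lower the order of convergence to $1/2$, even for smooth data. Without an opponent the order is one \cite{JOZ25}.
\end{rema}

\section{The value in the elliptic case}\label{sec:elliptic}

We now assume that the dynamics are elliptic, and nothing else. By Remark~\ref{rem:wiener}, $H^-$ can be discontinuous on a set of positive measure. We therefore interpret \eqref{eq:isaacs} by mollifying the partition.

For a partition $\cP$ of $I$, let $[k]$ be the block containing $k$, and put
\[
H_\cP(x,p,M):=\max_{k\in I}\ \val_{[k]\times J}\Big((i,j)\mapsto\tfrac12\tr\big(A(x,k,j)M\big)+b(x,i,j)\cdot p+f(x,i,j)\Big).
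\]
Let $\chi_\cP$ be the indicator of $\{x:\cC(x)=\cP\}$. By Proposition~\ref{prop:criteria}(1),
\[
H^-(x,\varphi)=\sum_\cP\chi_\cP(x)\,H_\cP\big(x,D\varphi(x),D^2\varphi(x)\big).
\]
Let $(\chi^n_\cP)_\cP$ be any Lipschitz partitions of unity with $\chi^n_\cP\to\chi_\cP$ almost everywhere, for instance mollifications. Put $H^n:=\sum_\cP\chi^n_\cP H_\cP$.

\begin{theo}\label{thm:elliptic}
The equation $\partial_tW=H^n(x,DW,D^2W)$, $W(0,\cdot)=g$, has a unique continuous viscosity solution $W^n$ that is bounded on finite time intervals, and
\[
W^n\to V^-\quad\text{locally uniformly.}
\]
In particular, $V^-$ is Lipschitz in $x$. On every open set on which $\cC(x)=\cP$ almost everywhere, it is a viscosity solution of $\partial_tW=H_\cP(x,DW,D^2W)$.
\end{theo}

Fix $T$ and $x$. For a Borel function $F$ on $[0,T]\times\bR^m$, let
\[
\|F\|_*:=\sup_{\alpha,\beta}\bE\int_0^T|F(t,X_t)|\,\od t .
\]
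Krylov's estimate \cite[Chapter 2]{Kr80} states that $\bE\int_0^T|F(t,X_t)|\od t\le C\|F\|_{L^{m+1}}$ for It\^o processes with bounded coefficients and uniformly positive definite covariance. The constant depends only on these bounds, $m$ and $T$. Together with \eqref{eq:moment}, this gives
\begin{equation}\label{eq:krylov}
\|F_n\|_*\to0\quad\text{if the $F_n$ are uniformly bounded and $F_n\to0$ almost everywhere.}
\end{equation}

The main step of the proof is the next proposition. Its difficulty is that \eqref{eq:krylov} says nothing about the state at grid times. Min might try to steer the state, just before each draw of Max, to points where her new action is exposed. Lemma~\ref{lem:wait} rules this out as long as she stays within one class.

\begin{prop}\label{prop:track}
Let $G(t,x,i,j)$ be bounded, uniformly continuous, and Lipschitz in $(t,x)$ uniformly in the actions. Put $\bar G(t,x):=\max_{\Gamma\in\cC(x)}\val_{\Gamma\times J}G(t,x,\cdot,\cdot)$. Then
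\[
\sup_\alpha\inf_\beta\bE\int_0^T\big(G(t,X_t,\alpha_t,\beta_t)-\bar G(t,X_t)\big)\od t=0 .
\]
\end{prop}

\begin{proof}
Fix $\delta\in(0,1/2)$ and write $z_t=(t,X_t)$.

\smallskip
\noindent\emph{Lower bound.} Choose a Borel map $z=(t,x)\mapsto(\Gamma(z),\pi(z))$ with finite range and $\pi(z)\in\mathrm{Pr}(\Gamma(z))$ such that
\begin{equation}\label{eq:good}
\Gamma(z)\in\cC(x),\qquad\min_jG(z,\pi(z),j)\ge\bar G(z)-\delta .
\end{equation}
On each cube of a fine dyadic partition of $[0,T]\times\bR^m$, replace this map by its most frequent value. By Lebesgue's density theorem and \eqref{eq:krylov}, we can fix the partition so that \eqref{eq:good} still holds outside a set $E$ with $\|\one_E\|_*\le\delta$. For the new map put
\[
\omega_h(z):=\max_{i,i'\in\Gamma(z)}d_h(x;i,i').
\]
Then $\omega_h\to0$ outside $E$, so $\limsup_{h\downarrow0}\|\omega_h\|_*\le\delta$.

Max uses the grid $t_k=kh$, where $T/h$ is an integer, and draws her action at time $t_k$ from $\pi(z_{t_k})$. Let $\beta$ be arbitrary. By \eqref{eq:hide} and \eqref{eq:moment},
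\begin{equation}\label{eq:lower}
\bE\int_0^TG(z_t,\alpha_t,\beta_t)\od t\ge h\sum_{k<T/h}\bE\Big[\min_jG(z_{t_k},\pi(z_{t_k}),j)-C\omega_h(z_{t_k})\Big]-C\sqrt h .
\end{equation}

Call a time $s$ \emph{calm} if $z$ stays in one cube during $[s-h,s+h]\cap[0,T]$. The expected measure of the other times tends to zero as $h\downarrow0$, uniformly in $\beta$. This follows from \eqref{eq:moment} and from \eqref{eq:krylov} applied to shrinking neighbourhoods of the faces of the cubes. If $s\in(t_k,t_{k+1})$ is calm and $z_s\notin E$, then
\[
\min_jG(z_{t_k},\pi(z_{t_k}),j)\ge\bar G(z_s)-\delta-C|z_s-z_{t_k}|.
\]
So the minima in \eqref{eq:lower} contribute at least $\bE\int_0^T\bar G(z_s)\od s-C\delta-o(1)$.

It remains to bound the terms $\omega_h(z_{t_k})$. Let $k\ge1$ and $s\in(t_{k-1},t_k)$. Put $\Gamma=\Gamma(z_{t_{k-1}})$, and let $i_0\in\Gamma$ be her action at time $s$. If $s$ is calm, then $\Gamma(z_s)=\Gamma(z_{t_k})=\Gamma$. By the triangle inequality,
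\[
\omega_h(z_{t_k})\le\one_{\{s\text{ is not calm}\}}+2\cdot\one_{\{\Gamma(z_s)=\Gamma\}}\sum_{i\in\Gamma}d_h(X_{t_k};i_0,i).
\]
Her action stays equal to $i_0$ until $t_k$. Conditionally on the past at time $s$, Lemma~\ref{lem:wait} therefore bounds the expectation of $d_h(X_{t_k};i_0,i)$ by $2d_{2h}(X_s;i_0,i)$. Hence
\[
\bE\,\omega_h(z_{t_k})\le\bP(s\text{ is not calm})+4|I|\,\bE\,\omega_{2h}(z_s).
\]
Integrating over $s$ and summing over $k$ gives
\[
h\sum_{k<T/h}\bE\,\omega_h(z_{t_k})\le h+o(1)+4|I|\,\|\omega_{2h}\|_*\le C\delta+o(1).
\]
All errors are uniform in $\beta$. Let $h\downarrow0$ and then $\delta\downarrow0$.

\smallskip
\noindent\emph{Upper bound.} Fix $\alpha$. By inner regularity and \eqref{eq:krylov}, there are compact sets $Q_\cP\subset\{\cC=\cP\}$ whose union $Q$ satisfies $\|\one_{Q^c}\|_*\le\delta$. These sets have positive mutual distances, so $\bar G$ is Lipschitz on $[0,T]\times Q$. Let $\hat G$ be a Lipschitz extension with $|\hat G|\le\|G\|_\infty$. Then $\|\hat G-\bar G\|_*\le C\delta$.

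Cut the cells of her grid into \emph{cycles} with lengths in $[h/2,h]$. By Theorem~\ref{thm:01}, we can cover $Q$ by finitely many open balls with centers $y\in Q$ and radii at most $h$ that have the following property. Each ball carries an experiment of length $\delta h$ that, from any point of the ball, finds the class of her action in $\cC(y)$ with probability at least $1-\delta$. Let $O$ be the union of the balls. In each cycle Min proceeds in three phases, and he stops when the cycle ends.
\begin{enumerate}
\item He inspects the state on a very fine grid until he finds it in $O$.
\item He runs the experiment of a ball that contains the state. Let $y$ be its center and $\Gamma\in\cC(y)$ the class obtained.
\item He draws an action from an optimal mixed strategy for $G(t_*,y,\cdot,\cdot)$ on $\Gamma\times J$ and holds it. Here $t_*$ is the start of the cycle.
\end{enumerate}

If $X_s\in Q$ during phase (1), the state has moved by at least $\dist(Q,O^c)>0$ since the last inspection. For a sufficiently fine inspection grid, the expected total duration of phase (1) is therefore at most $2\delta$. Phase (2) takes total time at most $2\delta T$. The expected time spent in phase (3) with a wrong class is at most $\delta T$.

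Suppose that the class is correct, and let $i$ be her action. The average of $G(t_*,y,i,j)$ over his draw is at most $\bar G(t_*,y)=\hat G(t_*,y)$. In phase (3), $|X_s-y|$ is at most $h$ plus the oscillation of $X$ over the cycle. By \eqref{eq:moment} and the Lipschitz continuity of $G$ and $\hat G$,
\[
\bE\int_0^T\big(G(z_t,\alpha_t,\beta_t)-\bar G(z_t)\big)\od t\le C\delta+C_Q\sqrt h ,
\]
where $C$ does not depend on $Q$. Let $h\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elliptic}]
Put $F(x,M):=\max_k\min_j\frac12\tr(A(x,k,j)M)$. In the definition of $H_\cP$, the second-order term does not depend on $i$. Hence
\begin{equation}\label{eq:firstorder}
|H_\cP(x,p,M)-F(x,M)|\le K_0(1+|p|)\qquad\text{for all }\cP .
\end{equation}
So $H^n$ satisfies \eqref{eq:A1} with a constant that does not depend on $n$.

Each $H_\cP$ satisfies \eqref{eq:A2}, because $a,b,f$ are Lipschitz and $\val G-\val G'\le\max(G-G')$. Moreover,
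\begin{align*}
H^n(x,p,M)-H^n(y,p,M')&=\sum_\cP\chi^n_\cP(x)\big[H_\cP(x,p,M)-H_\cP(y,p,M')\big]\\
&\quad+\sum_\cP\big(\chi^n_\cP(x)-\chi^n_\cP(y)\big)\big[H_\cP(y,p,M')-F(y,M')\big].
\end{align*}
By \eqref{eq:firstorder}, $H^n$ also satisfies \eqref{eq:A2}, with a constant that depends on $n$. Proposition~\ref{prop:pde} thus provides $W^n$, with a constant $L$ that does not depend on $n$.

Fix $n$ and $\varepsilon$, and let $\varphi_l$ be the approximate subsolutions from that proposition. Put
\[
G(t,x,i,j):=\cL^{ij}\varphi_l(T-t,x)+f(x,i,j),
\]
so that $\bar G(t,x)=H^-(x,\varphi_l(T-t,\cdot))$. By It\^o's formula,
\begin{align*}
R(\alpha,\beta)\ge W^n(T,x)-2\varepsilon&+\bE\int_0^T\big(G(t,X_t,\alpha_t,\beta_t)-\bar G(t,X_t)\big)\od t\\
&-\bE\int_0^T\big(\partial_t\varphi_l(T-t,X_t)-\bar G(t,X_t)\big)\od t .
\end{align*}
Let $\Delta_n:=\sum_\cP|\chi^n_\cP-\chi_\cP|$. Since $|D\varphi_l|\le L$, it follows from \eqref{eq:firstorder} that $H^-$ and $H^n$, evaluated on $\varphi_l$, differ by at most $K_0(1+L)\Delta_n$. By Proposition~\ref{prop:pde} and \eqref{eq:krylov}, the last expectation is therefore at most
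\[
K_0(1+L)\|\Delta_n\|_*+\varepsilon T+o(1)\qquad\text{as }l\to\infty,
\]
uniformly in the strategies. Take $\sup_\alpha\inf_\beta$ and apply Proposition~\ref{prop:track}. Then let $l\to\infty$ and $\varepsilon\downarrow0$. The approximate supersolutions give the opposite inequality in the same way. Thus
\[
|V^-(T,x)-W^n(T,x)|\le K_0(1+L)\|\Delta_n\|_* ,
\]
and the right-hand side tends to zero by \eqref{eq:krylov}.

The $W^n$ are equicontinuous, so the convergence is locally uniform. For the last claim, take mollifications for $\chi^n_\cP$ and use the stability of viscosity solutions.
\end{proof}

\begin{coro}\label{cor:minimax}
Let the dynamics be elliptic, and let both players have at least two actions.
\begin{enumerate}
\item We have $V^-=V^+$ for all rewards $f,g$ if and only if $A$ does not depend on the actions. In that case the value solves the Isaacs equation with the fully mixed Hamiltonian.
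\item If $Z_{ii'}$ is a Lebesgue null set for all $i\ne i'$, then $V^-$ solves the lower Isaacs equation for pure strategies.
\end{enumerate}
\end{coro}

\begin{proof}
In (2), $\cC(x)$ consists of singletons for almost every $x$, and Theorem~\ref{thm:elliptic} applies.

If $A$ is uncontrolled, each player has a single class by Proposition~\ref{prop:criteria}(4). The equations for $V^-$ and $V^+$ then coincide by the minimax theorem.

Otherwise we may assume by symmetry that $i\mapsto A(x_0,i,\cdot)$ is not constant for some $x_0$. Let $I_1$ be one of its level sets and $I_2=I\setminus I_1$. On a ball around $x_0$, every class lies in $I_1$ or in $I_2$. Let $\phi\ge0$ be Lipschitz and supported in this ball, with $\phi(x_0)>0$. Split $J$ into nonempty sets $J_1,J_2$. Put $g=0$ and $f(x,i,j)=(-1)^{k+l}\phi(x)$ on $I_k\times J_l$.

For $G=f$ we have $\bar G=-\phi$. By Proposition~\ref{prop:track} and \eqref{eq:moment},
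\[
V^-(T,x_0)\le-\inf_{\alpha,\beta}\bE\int_0^T\phi(X_t)\od t<0 .
\]
Against any $\beta$, Max can refine his grid to mesh $h$ and choose between $I_1$ and $I_2$ by a fair coin in each cell. This gives $R\ge-C\sqrt h$. Hence $V^+(T,x_0)\ge0$.
\end{proof}

\section{Compact action sets and general randomization}\label{sec:compact}

Let $I,J$ be compact metric spaces. A \emph{generalized strategy} is defined as in Definition~\ref{def:strategy}, except that $\mathbf h_k$ may also depend on $t$ in a Borel way. One uniform variable can generate any random measurable path, up to null sets of times. So this includes the execution of a policy by any jointly measurable randomization process that is independent of the noise, with the state read on a grid. Equation \eqref{eq:sde} remains uniquely solvable, and \eqref{eq:moment} and \eqref{eq:krylov} remain valid.

\begin{assum}\label{ass:compact}
The dynamics are elliptic. For almost every $x$ and all $i,i'$, the equality $A(x,i,\cdot)=A(x,i',\cdot)$ implies $A(\cdot,i,\cdot)=A(\cdot,i',\cdot)$.
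\end{assum}

The second condition holds in each of the following cases: $i\mapsto A(x,i,\cdot)$ is injective; $A=a_0(x)\Sigma(i,j)a_0(x)^{\mathsf T}$ with $a_0$ invertible; or $I$ is finite and $A$ is real analytic in $x$. In this section, $\cC$ is the partition of $I$ into the level sets of $i\mapsto A(\cdot,i,\cdot)$.

\begin{theo}\label{thm:compact}
Under Assumption~\ref{ass:compact}, $V^-$ is the unique continuous viscosity solution of \eqref{eq:isaacs} that is bounded on finite time intervals. It does not change if one or both players may use generalized strategies.
\end{theo}

\begin{proof}
Proposition~\ref{prop:pde} now applies to $H^-$ itself. In view of the proof of Theorem~\ref{thm:elliptic}, it suffices to prove both bounds of Proposition~\ref{prop:track}, each by a grid strategy against a generalized strategy. Fix $\delta\in(0,1)$.

\smallskip
\noindent\emph{Lower bound.} Two actions in one class have the same covariance. By Girsanov's theorem, as in Proposition~\ref{prop:criteria}(4), the corresponding laws of Min's observations over a time $h$ differ by at most $C\sqrt h$ in total variation. This holds for every generalized strategy of Min. So \eqref{eq:hide} holds with $C\sqrt h$ in place of $d_h$.

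At each point of a grid of mesh $h$, let Max draw from a $\delta$-optimal pair $(\Gamma,\pi)$ for $\bar G$. Since $G$ is Lipschitz, this pair can be chosen piecewise constant in the state. The function $\bar G$ is Lipschitz as well. By \eqref{eq:moment}, she guarantees $-C(\delta+\sqrt h)$.

\smallskip
\noindent\emph{Upper bound.} Let $J_\eta\subset J$ be finite sets that increase to a dense set as $\eta\downarrow0$. Put
\begin{align*}
\Gamma_\eta(x,k)&:=\{i:\ |A(x,i,j)-A(x,k,j)|\le\eta\text{ for all }j\in J_\eta\},\\
\bar G_\eta(t,x)&:=\max_{k\in I}\val_{\Gamma_\eta(x,k)\times J}G(t,x,\cdot,\cdot).
\end{align*}
The condition $\pi(\Gamma_\eta(x,k))=1$ is closed in $(x,k,\pi)$, and $I\times\mathrm{Pr}(I)$ is compact. So $\bar G_\eta$ is upper semicontinuous. As $\eta\downarrow0$, it decreases to the corresponding maximum over the level sets of $i\mapsto A(x,i,\cdot)$. By Assumption~\ref{ass:compact}, this limit equals $\bar G$ almost everywhere. Using \eqref{eq:krylov}, fix $\eta$ with $\|\bar G_\eta-\bar G\|_*\le\delta$.

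Fix a generalized strategy $\alpha$. We construct $\beta$ on one of her cells after another. Her control path on a cell is determined at the start of the cell, so its law does not depend on what Min does within the cell. Cut the cell into cycles of length $h$. By Lebesgue's differentiation theorem there is a step function $i_t$, constant on the cycles and a Borel function of her control path, with
\begin{equation}\label{eq:step}
\bE\int_{\text{cell}}\dist(\alpha_t,i_t)\od t\to0\qquad\text{as }h\downarrow0 .
\end{equation}

Consider a cycle that starts at $(t_*,y)$, and let $i$ be the value of the step function on it. Min first plays each $j\in J_\eta$ during a window of length $\ell=\delta h/|J_\eta|$. From $N$ equally spaced increments in this window he computes
\[
\hat A(j):=\ell^{-1}\sum(\Delta X)(\Delta X)^{\mathsf T}.
\]
Let $e_j$ be the time average of $|a(y,\alpha_t,j)-a(y,i,j)|^2$ over the window. Comparing $\Delta X$ with $a(y,i,j)\Delta B$ and using It\^o's isometry gives
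\[
\bE|\hat A(j)-A(y,i,j)|\le C\big(N^{-1/2}+(h+\bE e_j)^{1/2}\big).
\]
The windows occupy a fixed proportion of the cell. So, by \eqref{eq:step}, the average of $\bE e_j$ over the cycles tends to zero as $h\downarrow0$. Put
\[
\hat\Gamma:=\{i':\ |A(y,i',j)-\hat A(j)|\le\eta/4\text{ for all }j\in J_\eta\}.
\]
For large $N$ and all sufficiently small $h$, the expected proportion of cycles with $i\notin\hat\Gamma$ is at most $\delta$.

For the rest of the cycle, Min holds an action drawn from a $\delta$-optimal mixed strategy for $G(t_*,y,\cdot,\cdot)$ on $\hat\Gamma\times J$. He acts arbitrarily if $\hat\Gamma$ is empty. Taking the first suitable element of a countable dense subset of $\mathrm{Pr}(J)$ makes this choice Borel in $(y,\hat A)$.

If $i\in\hat\Gamma$, then $\hat\Gamma\subset\Gamma_\eta(X_t,i)$ whenever $|X_t-y|\le c\eta$, where $c>0$ depends only on the Lipschitz constant of $A$. In that case
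\[
\val_{\hat\Gamma\times J}G(t_*,y,\cdot,\cdot)\le\bar G_\eta(t,X_t)+C(h+|X_t-y|).
\]
By \eqref{eq:moment}, \eqref{eq:step} and the uniform continuity of $G$, we can therefore choose $h$ such that
\[
\bE\int_{\text{cell}}\big(G(t,X_t,\alpha_t,\beta_t)-\bar G_\eta(t,X_t)\big)\od t\le C\delta\cdot(\text{length of the cell}).
\]
Summing over her cells and using $\|\bar G_\eta-\bar G\|_*\le\delta$ completes the proof.
\end{proof}

\begin{rema}
Two cases are not covered by the theorems above. The first is non-elliptic dynamics for which Assumption~\ref{ass:uniform} fails. For finite action sets, Lemmas~\ref{lem:dp} and~\ref{lem:generator} still give a product formula for $V^-$ and identify $H^-$ as the pointwise derivative of $S_h$ at $h=0$. We do not claim that \eqref{eq:isaacs} determines $V^-$ in that case. The second is infinite action sets without Assumption~\ref{ass:compact}.
\end{rema}

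\appendix

\section{Smooth approximate solutions of Isaacs equations}

Let the dynamics be elliptic, and let $F(x,M)=\max_k\min_j\frac12\tr(A(x,k,j)M)$. Let $H(x,p,M)$ be continuous, nondecreasing in $M$, and Lipschitz in $(p,M)$ uniformly in $x$. Suppose that
\begin{equation}\label{eq:A1}
|H(x,p,M)-F(x,M)|\le K_0(1+|p|).
\end{equation}
Suppose also that, whenever $\delta>0$ and $\langle Mv,v\rangle-\langle M'v',v'\rangle\le3|v-v'|^2/\delta$ for all $v,v'$,
\begin{equation}\label{eq:A2}
H\Big(x,\frac{x-y}\delta,M\Big)-H\Big(y,\frac{x-y}\delta,M'\Big)\le K_1\Big(\frac{|x-y|^2}\delta+|x-y|\Big).
\end{equation}

\begin{prop}\label{prop:pde}
The equation $\partial_tW=H(x,DW,D^2W)$, $W(0,\cdot)=g$, has a unique continuous viscosity solution that is bounded on finite time intervals. On $[0,T]\times\bR^m$,
\[
|W(t,x)-W(s,y)|\le L\big(|x-y|+|t-s|^{1/2}\big),
\]
where $L$ depends only on $K_0,A,g$ and $T$.

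For every $\varepsilon>0$ there are $\varphi_l\in C_b^\infty([0,T]\times\bR^m)$ with $|\varphi_l-W|\le\varepsilon$ and $|D\varphi_l|\le L$ such that the functions
\[
\big(\partial_t\varphi_l-H(x,D\varphi_l,D^2\varphi_l)-\varepsilon\big)^+
\]
are uniformly bounded and tend to zero almost everywhere as $l\to\infty$. There is also such a sequence with $H-\partial_t\varphi_l$ in place of $\partial_t\varphi_l-H$.
\end{prop}

The Lipschitz estimate uses the method of \cite{IL90}, and the approximation follows \cite{Sw96}. We give the proof because it matters that $L$ does not depend on $K_1$.

\begin{proof}
Comparison and existence follow from \eqref{eq:A2} and Perron's method \cite{CIL92}. Let $g_\varepsilon$ be a mollification of $g$. By \eqref{eq:A1}, the functions $g_\varepsilon\pm C(\varepsilon+t/\varepsilon)$ and $\pm(\|g\|_\infty+K_0t)$ are barriers. So $W$ is bounded and $|W(t,\cdot)-g|\le C\sqrt t$. Comparison with time translates gives the estimate in $t$.

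\smallskip
\noindent\emph{Lipschitz estimate.} Let $T'=T+2$ and $\omega(r)=1-e^{-\kappa r}$. Let $\Lambda\omega(1)$ exceed both $2\sup_{t\le T'}\|W(t,\cdot)\|_\infty$ and the Lipschitz constant of $g$. Suppose that $W(t,x)-W(t,y)>\Lambda\omega(|x-y|)$ for some $t<T'$ and $|x-y|\le1$. For small $\eta>0$, the function
\[
W(t,x)-W(t,y)-\Lambda\omega(|x-y|)-\eta\sqrt{1+|x|^2}-\frac\eta{T'-t}
\]
then has a positive maximum over $\{|x-y|\le1\}$. At the maximum point, $t>0$ and $r:=|x-y|\in(0,1)$. Put $e=(x-y)/r$ and
\[
Z=\Lambda\omega''(r)\,e\otimes e+\frac{\Lambda\omega'(r)}r(\Id-e\otimes e).
\]
The parabolic theorem of sums \cite[Theorem 8.3]{CIL92} and \eqref{eq:A1} give matrices $M,M'$ with
\begin{gather*}
0\le F(x,M)-F(y,M')+C(1+\Lambda\omega'(r)),\\
\langle Mv,v\rangle-\langle M'v',v'\rangle\le\langle Z(v-v'),v-v'\rangle+C\eta(|v|^2+|v'|^2).
\end{gather*}
Write $A=\lambda\,\Id+\Sigma^2$, where $\Sigma=\sqrt{A-\lambda\,\Id}$ is Lipschitz in $x$. Apply the second inequality to corresponding columns of $\Sigma(x,k,j)$ and $\Sigma(y,k,j)$, to the pair $(e,-e)$, and to the pairs $(v,v)$ for an orthonormal basis of $e^\perp$. This gives
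\[
F(x,M)-F(y,M')\le2\lambda\Lambda\omega''(r)+C\Lambda\omega'(r)+C\eta .
\]
Since $\omega''=-\kappa\omega'$, we get $(2\lambda\kappa-C)\Lambda\omega'(r)\le C$, with $C$ depending only on $K_0$ and $A$. This is false if $2\lambda\kappa\ge C+1$ and $\Lambda\kappa e^{-\kappa}>C$. With such a choice, $W$ is Lipschitz in $x$ with constant $\Lambda\kappa$.

\smallskip
\noindent\emph{Approximation.} Define the sup-convolution
\[
W^\delta(t,x):=\sup_{0\le s\le T',\,y\in\bR^m}\Big\{W(s,y)-\frac{|t-s|^2+|x-y|^2}{2\delta}\Big\}.
\]
At a maximizer, $|t-s|<C_0\sqrt\delta$ for some constant $C_0$, and $|x-y|\le2L\delta$. The function $W^\delta$ is semiconvex and Lipschitz, with constant $L$ in $x$. It converges uniformly to $W$ as $\delta\downarrow0$.

Let $\delta$ be small, and let a smooth $\psi$ touch $W^\delta$ from above at $(t,x)$, where $C_0\sqrt\delta\le t\le T+1$. Let $(s,y)$ be a maximizer. The theorem of sums gives matrices $M$ and $M'\le D^2\psi(t,x)$ that satisfy the condition preceding \eqref{eq:A2} and
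\[
\partial_t\psi(t,x)\le H\Big(y,\frac{y-x}\delta,M\Big),\qquad D\psi(t,x)=\frac{y-x}\delta .
\]
By \eqref{eq:A2} and monotonicity, $\partial_t\psi\le H(x,D\psi,D^2\psi)+CK_1\delta$ at $(t,x)$. By Alexandrov's theorem, $W^\delta$ has a second-order Taylor expansion almost everywhere, and its coefficients satisfy the same inequality.

Fix $\delta$ so small that $CK_1\delta\le\varepsilon$ and $|W^\delta(\cdot+2C_0\sqrt\delta,\cdot)-W|\le\varepsilon/2$ on $[0,T]\times\bR^m$. Let $\varphi_l$ be mollifications of this translate, with sufficiently small radii tending to zero. Their derivatives up to order two converge at every point with a second-order expansion. This gives the convergence almost everywhere.

Their first derivatives are uniformly bounded, and $D^2\varphi_l\ge-\delta^{-1}\Id$. Since $H$ is nondecreasing in $M$, the functions $\partial_t\varphi_l-H(x,D\varphi_l,D^2\varphi_l)$ are uniformly bounded from above. The second sequence is obtained in the same way from inf-convolutions.
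\end{proof}

\end{document}
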